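\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\bv}[1]{\boldsymbol{#1}}

\title{A Short Proof of the Quadratic Bound\\ on the Maximum Entropy Relaxation Path}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The solutions of the relaxed maximum entropy problem on $n$ points are encoded
by a single piecewise linear function of the relaxation parameter. Dubiner,
Gavish and Singer bounded the number of its segments by $n^2$ by counting the
regions of a line arrangement. We give a direct proof, in which each interval
during which a coordinate is held at a bound is charged to a different pair of
coordinates. The argument yields piecewise linearity and the bound together.
A few more lines improve the bound to $(n-1)^2+1$, which we show is attained for
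every $n$ with suitable multiplicities.
\end{abstract}

\section{Introduction}

We consider the family of optimization problems
\begin{equation}\label{main:eqn}
 \min_{\bv p\in\Delta(\bv m)}\ \sum_{j=1}^n m_j\,p_j\log\frac{p_j}{u_j}
 \qquad\text{s.t.}\qquad \|\bv p-\bv q\|_\infty\le 1/\nu ,
\end{equation}
indexed by $\nu>0$. Here $\bv m$ is a vector of positive real multiplicities,
$\Delta(\bv m)=\{\bv p\ge 0 \mid \bv m\cdot\bv p=1\}$, and
$\bv u,\bv q\in\Delta(\bv m)$, with all $u_j>0$. The solution is determined by
one scalar $\mu(\nu)$, and the function $\nu\mapsto\mu(\nu)$ is called the
\emph{relaxation path}. It is piecewise linear, and the number of its segments
governs the cost of tracking it.

This description was introduced by \citet{DS11} and developed by \citet{DGS13},
whose main theorem states that the path has at most $n^2$ segments. Theirs is
the only earlier proof that we know. It derives the path from the
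Karush--Kuhn--Tucker conditions and shows that it is piecewise linear. It then
counts, by induction, the regions into which $2n$ constraint lines cut the
plane, discards two extreme regions, and halves the count by extending the path
symmetrically to negative $\nu$.

Path lengths have also been studied for related problems. \citet{GJM09} gave an
exponential lower bound for support vector machines, and \citet{MY12}
determined the exact worst case for the Lasso. \citet{TFMP22} gave a linear
bound for the weighted Huber location estimator, which corresponds to a uniform
prior $\bv u$ in \eqref{main:eqn}.

Our proof keeps the parametrization and the constraint lines of \citet{DGS13},
but uses none of their results. The regions, the induction and the symmetry are
replaced by one observation about functions of a single variable: a bounded
piecewise linear function that starts to decrease must stop decreasing, and can
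do so only at a convex corner. It follows that coordinates become held at their
bounds at most $\binom n2$ times in total, and the theorem is then immediate.
Charging features of a curve to crossings of lines is a familiar device in the
study of levels in arrangements \citep{AACS98,Dey98}. We have not seen the
particular charging rule used here elsewhere.

In Sec.~\ref{setting:sec} we define the path and check that it solves
\eqref{main:eqn}. In Sec.~\ref{geometry:sec} we prove the theorem.
Sec.~\ref{extensions:sec}, which is not needed for that proof, treats the
uniform prior and determines the exact worst case.

\section{The Relaxation Path: Definition and Optimality}\label{setting:sec}

\subsection{Notation}

Let $\theta(x)=\max\{-1,\min\{1,x\}\}$ be the capping function. At a point
$(\nu,\mu)$ with $\nu\ge0$, put
\[
 x_j=u_j\mu-q_j\nu ,\qquad G(\nu,\mu)=\sum_{j=1}^n m_j\,\theta(x_j).
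\]
The function $G(\nu,\cdot)$ is continuous and nondecreasing, and takes both
signs. We define $\mu(\nu)$ to be its \emph{least} zero. Thus $\mu(0)=0$, and
\begin{equation}\label{sign:eqn}
 G(\nu,y)<0\quad\Longleftrightarrow\quad y<\mu(\nu).
\end{equation}
For $h\ge0$ and $R=\max_j q_j/u_j$, comparing term by term gives
$G(\nu+h,y)\le G(\nu,y)\le G(\nu+h,y+Rh)$. Hence
$\mu(\nu)\le\mu(\nu+h)\le\mu(\nu)+Rh$, so the path is nondecreasing and
continuous. We write $x_j(\nu)$ for the value of $x_j$ at $(\nu,\mu(\nu))$.

\subsection{Recovering the Solution}

The following clipping formula, of a kind standard in separable resource
allocation, ties the path to the optimization problem. We verify it directly.

\begin{lemma}\label{solution:lemma}
If $\nu>0$ and $G(\nu,\mu)=0$, then $p_j=q_j+\theta(x_j)/\nu$ defines the unique
solution of \eqref{main:eqn}.
\end{lemma}

\begin{proof}
Since $G(\nu,0)<0$, the ratio $t=\mu/\nu$ is positive. The number $p_j$ is the
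point of $[q_j-1/\nu,\,q_j+1/\nu]$ nearest to $tu_j$, so it is positive too.
Also $\bv m\cdot\bv p=1+G(\nu,\mu)/\nu=1$, so $\bv p$ is feasible. For
$\bv z\in\Delta(\bv m)$ the objective differs by a constant from
$\sum_j m_jf_j(z_j)$, where $f_j(z)=z\log(z/(tu_j))-z$. The function $f_j$
strictly decreases on $[0,tu_j]$ and strictly increases afterwards. Thus $p_j$
is its unique minimizer among all $z\ge0$ with $|z-q_j|\le1/\nu$.
\end{proof}

\section{Excursions of the Relaxation Path}\label{geometry:sec}

At a given $\nu$, we call coordinate $j$ \emph{high} if $x_j(\nu)>1$, \emph{low}
if $x_j(\nu)\le-1$, and \emph{free} otherwise. Some coordinate is always free,
since otherwise a slight decrease of $\mu$ would leave $G$ equal to zero. An
\emph{excursion} of $j$ is a maximal interval, possibly a point or a half-line,
on which $j$ stays high or stays low. Excursions of different coordinates are
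counted separately.

Let $\ell_{\pm j}$ be the line $x_j=\pm1$ in the $(\nu,\mu)$ plane, and let
$g_{\pm j}(\nu)=G\bigl(\nu,(q_j\nu\pm1)/u_j\bigr)$ be the restriction of $G$ to
it. These functions are continuous and bounded, and have finitely many linear
pieces. By \eqref{sign:eqn},
\begin{equation}\label{status:eqn}
 j\text{ is high}\iff g_{+j}(\nu)<0,\qquad\quad
 j\text{ is low}\iff g_{-j}(\nu)\ge0 .
\end{equation}
The only convex corner of $\theta$ is at $-1$, and its only concave corner is at
$+1$. Along any line, therefore, the slope of $G$ can jump up only where some
$x_k=-1$, and can jump down only where some $x_k=+1$.

\begin{lemma}\label{excursion:lemma}
The total number of excursions is at most the number of pairs $(j,k)$ with
$q_j/u_j<q_k/u_k$. In particular, it is at most $\binom n2$.
\end{lemma}

\begin{proof}
Every excursion begins at a positive $\nu$, because all $x_j(0)=0$. As a high
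excursion of $j$ begins, $g_{+j}$ is falling below zero. Being bounded, it stops
falling at some first time $\tau$, which lies in the excursion by
\eqref{status:eqn}. Its slope jumps up there, so $\ell_{+j}$ meets some
$\ell_{-k}$ at $\nu=\tau$. Likewise, $g_{-k}$ rises to zero as a low excursion
of $k$ begins. It first stops rising at a time $\tau$ in that excursion,
possibly its left endpoint, and there $\ell_{-k}$ meets some $\ell_{+j}$. In
either case, charge the excursion to one such pair $(j,k)$.

At the meeting point $x_j=1$ and $x_k=-1$. Eliminating $\mu$ gives
\[
 \tau\,(u_jq_k-u_kq_j)=u_j+u_k .
\]
Hence $q_j/u_j<q_k/u_k$, and the pair determines the meeting point. It also
determines the excursion: this is the high excursion of $j$ containing $\tau$ if
$G<0$ at the meeting point, and the low excursion of $k$ containing $\tau$ if
$G\ge0$. So no pair is charged twice.
\end{proof}

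\begin{theorem}\label{main:thm}
On $[0,\infty)$ the path $\mu(\nu)$ is continuous and piecewise linear, with at
most $n^2-n+1\le n^2$ segments.
\end{theorem}

\begin{proof}
The excursions have at most $n(n-1)$ endpoints, which cut $(0,\infty)$ into at
most $n^2-n+1$ open intervals. On each interval no coordinate changes status,
so $G=0$ reads
\[
 \mu(\nu)\sum_{j\text{ free}}m_ju_j
 \;=\;\nu\sum_{j\text{ free}}m_jq_j-\sum_{j\text{ high}}m_j+\sum_{j\text{ low}}m_j ,
\]
where all four sums are constant. The sum on the left is positive, so $\mu$ is
affine on the interval and, by continuity, on its closure.
\end{proof}

\paragraph{The choice of zero.}
\citet{DGS13} follow the path up to
$\nu_\infty=\inf\{\nu \mid |x_j(\nu)|\ge1\text{ for all }j\}$, the first time at
which every coordinate is at a bound, and keep $\mu/\nu$ fixed afterwards. By
continuity, $\nu_\infty$ is positive, and the infimum is attained if it is
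finite. We check that our count covers this convention.

First, the zero is unique for $\nu\le\nu_\infty$. Indeed, between two zeros of
$G(\nu,\cdot)$ each nondecreasing term $\theta(x_j)$ is constant. So all zeros
at a given $\nu$ share these values, and halfway between two distinct zeros all
$|x_j|>1$. Multiplying such a midpoint by a factor $c<1$ close to $1$ changes no
term of $G$, whence $\nu_\infty\le c\nu<\nu$. Similarly, if $\nu_\infty$ is
finite, multiplying $(\nu_\infty,\mu(\nu_\infty))$ by $c\ge1$ changes no term,
so the continuation does consist of zeros.

Second, a finite $\nu_\infty$ is one of the endpoints already counted. The
coordinates that are low at $\nu_\infty$ carry exactly half of $\sum_jm_j$. If
all of them were low at an earlier time, then $G=0$ would force $\theta(x_j)=1$
for all other $j$ at that time, contrary to the definition of $\nu_\infty$. So a
low excursion begins at $\nu_\infty$. Under either convention, then, every
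change of slope occurs at an endpoint of an excursion.

\paragraph{Example.}
Take the instance $\bv u=(\frac12,\frac18,\frac1{12})$,
$\bv q=(\frac14,\frac13,\frac1{36})$, $\bv m=(1,2,3)$ of \citet{DGS13}. It has
three excursions, which use all three pairs.
\begin{center}
\begin{tabular}{|c|c|c|c|c|}\hline
 coordinate & status & excursion & $\tau$ & charged pair\\ \hline
 $1$ & high & $(4,12)$ & $60/13$ & $(1,2)$\\
 $2$ & low & $[36/7,\infty)$ & $60/7$ & $(3,2)$\\
 $1$ & low & $[84,\infty)$ & $84$ & $(3,1)$\\ \hline
\end{tabular}
\end{center}

\section{Extensions}\label{extensions:sec}

\paragraph{Uniform prior.}
Suppose that all $u_j$ are equal. On $\ell_{\pm j}$ we then have
$x_k=\pm1+(q_j-q_k)\nu$, so $g_{+j}$ is nonincreasing and $g_{-j}$ is
nondecreasing. By \eqref{status:eqn}, no excursion ends. Since some coordinate
is always free, there are at most $n-1$ excursions and at most $n$ segments.
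This recovers the linear bound known for this case \citep{DGS13,TFMP22}.

\paragraph{The exact worst case.}
The proof of Theorem~\ref{main:thm} allowed two endpoints for every excursion,
although an unbounded one has only one. Correcting for this gives the best
possible bound. The matching example uses unequal multiplicities and, like the
Lasso example of \citet{MY12}, places successive coordinates on widely
separated scales.

\begin{theorem}\label{sharp:thm}
The path has at most $(n-1)^2+1$ segments. For every $n$ there are
$\bv m,\bv u,\bv q$ for which it has exactly this many.
\end{theorem}

\begin{proof}
\emph{Upper bound.}
Let $f$ be the number of coordinates that are free for all large $\nu$. Then
$n-f$ excursions are unbounded. For any two of these $f$ coordinates,
$u_kx_j(\nu)-u_jx_k(\nu)=\nu(u_jq_k-u_kq_j)$ stays bounded, so
$q_j/u_j=q_k/u_k$. By Lemma~\ref{excursion:lemma}, the number of endpoints is at
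most
\[
 2\binom n2-2\binom f2-(n-f)=(n-1)^2-(f-1)^2\le(n-1)^2 .
\]

\emph{Construction.}
Let $n\ge2$, the case $n=1$ being trivial. We may ignore the normalization
$\bv m\cdot\bv u=\bv m\cdot\bv q=1$, since restoring it only rescales the two
axes. For a large $K$, put
\[
 u_k=K^k,\qquad q_k=K^k-(-K)^{-k},\qquad
 m_1=3^{-2},\qquad m_k=3^{-k}+3^{-k-1}\quad(k\ge2).
\]
Let $t_1=0$, and $t_i=K^{i-1/2}$ for $2\le i\le n$. For such an $i$ and
$y\in[\frac15,\frac45]$, consider the point $\nu=t_i$,
$\mu=t_i+(-1)^iyK^{-i}$. At this point
\[
 x_k=(-1)^i\,y\,K^{k-i}+(-1)^kK^{i-k-1/2}.
\]
As $K\to\infty$, uniformly in $y$, this tends to $(-1)^k\infty$ for $k<i$, to
$(-1)^iy$ for $k=i$, and to $(-1)^i\infty$ for $k>i$. The alternating sum
$m_{i-1}-m_{i-2}+\dots\pm m_1$ telescopes to $3^{-i}$, so
\[
 (-1)^iG\ \longrightarrow\ 3^{-i}\Bigl(\frac{4y}{3}-1\Bigr)+\sum_{k>i}m_k ,
 \qquad\text{where}\quad 0\le\sum_{k>i}m_k<\frac23\,3^{-i}.
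\]
The limit is negative at $y=\frac15$ and positive at $y=\frac45$. For a fixed,
sufficiently large $K$, each $\mu(t_i)$ therefore corresponds to a value of $y$
between these two, and
\begin{equation}\label{pattern:eqn}
 (-1)^ix_k(t_i)>1\ \ (2\le i<k),\qquad |x_k(t_k)|<1,\qquad
 |x_k(t_n)|>1\ \ (k<n).
\end{equation}
The $2n$ lines $\ell_{\pm k}$ are distinct and do not depend on $\bv m$. At each
of their finitely many crossings, $G$ is a nonzero linear form in $\bv m$.
Perturb $\bv m$ so that none of these forms vanishes, by so little that the
signs of $G$ at $y=\frac15$ and $y=\frac45$ persist. Then \eqref{pattern:eqn}
still holds, and the path never meets two lines at once.

\emph{Counting the change points.}
For $k\ge2$, the sequence $x_k(t_1),\dots,x_k(t_k)$ starts and ends in $(-1,1)$,
and its $k-2$ other terms lie alternately above $1$ and below $-1$. So the set
$\{\nu \mid |x_k(\nu)|>1\}$ has at least $2(k-2)$ boundary points in $(0,t_k)$.
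For $1\le k<n$ it also has one in $(t_k,t_n)$. At each such point the path lies
on $\ell_{+k}$ or $\ell_{-k}$ and on no other line, so we have found
\[
 \sum_{k=2}^n2(k-2)+(n-1)=(n-1)^2
\]
distinct points. If $\mu$ were affine near one of them, the corresponding
$x_k(\nu)$ would be affine and nonconstant there. Exactly one term of
$\sum_jm_j\theta(x_j(\nu))$ would then have a corner, which is impossible
because the sum vanishes identically. So the slope changes at all $(n-1)^2$
points. Finally, $|x_n(t_n)|<1$ gives $t_n<\nu_\infty$, so all of these changes
occur in the range where the zero of $G$ is unique.
\end{proof}

\begin{thebibliography}{9}

\bibitem[Agarwal et~al.(1998)]{AACS98}
P.~K. Agarwal, B.~Aronov, T.~M. Chan, and M.~Sharir.
On levels in arrangements of lines, segments, planes, and triangles.
\emph{Discrete \& Computational Geometry}, 19(3):315--331, 1998.

\bibitem[Dey(1998)]{Dey98}
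T.~K. Dey.
Improved bounds for planar $k$-sets and related problems.
\emph{Discrete \& Computational Geometry}, 19(3):373--382, 1998.

\bibitem[Dubiner and Singer(2011)]{DS11}
M.~Dubiner and Y.~Singer.
Entire relaxation path for maximum entropy problems.
In \emph{Proceedings of EMNLP}, pages 941--948, 2011.

\bibitem[Dubiner et~al.(2013)]{DGS13}
M.~Dubiner, M.~Gavish, and Y.~Singer.
The maximum entropy relaxation path.
arXiv:1311.1644, 2013.

\bibitem[G\"artner et~al.(2009)]{GJM09}
B.~G\"artner, M.~Jaggi, and C.~Maria.
An exponential lower bound on the complexity of regularization paths.
arXiv:0903.4817, 2009.

\bibitem[Mairal and Yu(2012)]{MY12}
J.~Mairal and B.~Yu.
Complexity analysis of the Lasso regularization path.
arXiv:1205.0079, 2012.

\bibitem[Thompson et~al.(2022)]{TFMP22}
R.~Thompson, C.~S. Forbes, S.~N. MacEachern, and M.~Peruggia.
Familial inference: tests for hypotheses on a family of centres.
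arXiv:2202.12540, 2022.

\end{thebibliography}

\end{document}
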